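# Approximation and Estimation Bounds for Adaptive Series: No Basis Matches a Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functions on $\mathbf R^d$ with a bounded first Fourier moment are estimated by sigmoidal networks with risk of order $(d\log N/N)^{1/2}$, while linear series suffer from the curse of dimensionality. We show that selecting the terms of a series adaptively does not remove the curse, whichever stable basis is used. For inputs uniformly distributed on a ball, or on any domain with smooth boundary, the ideal risk of the best Riesz basis is of order $N^{-r}$, where

$$r=\min\left\{\frac{d+2}{2d+2},\ \frac{d+5}{3d+3},\ \frac{6}{d+5}\right\},$$

apart from a logarithmic factor when $d$ is 4 or 7. Thus thresholding can attain the minimax exponent exactly when $d\le4$, and the network exponent $1/2$ exactly when $d\le7$. For $d\ge 8$ the best $n$-term error is of order $n^{-3/(d-1)}$. On the cube it is of order $1/\log n$ until $n$ is exponential in $d$. For the least favorable input distribution, selection of terms does not improve on the linear exponent $1/d$ at all.

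**Keywords:** Neural nets, nonlinear approximation, thresholding, ridgelets, curse of dimensionality

## 1. Introduction

Barron (1993, 1994) proved that a function with first absolute Fourier moment $C_f$ is approximated to within $C_f/\sqrt n$ by a network with $n$ sigmoidal nodes, and is estimated from $N$ observations with risk $O(C_f(d\log N/N)^{1/2})$. Both bounds hold for every distribution of the inputs on a cube. He also proved that no fixed set of $n$ functions does better than order $n^{-1/d}$. The 1994 paper attributes the difference to nonlinearity, and it anticipates similar bounds for nonlinearly adjusted sinusoids, polynomials, splines and wavelets.

The comparison with fixed sets leaves out the main competitor of networks, which is to expand the target in a basis and keep the terms that turn out to be large. This method also beats linear estimators, and it is essentially optimal whenever the class has an unconditional basis (Donoho, 1993; Donoho and Johnstone, 1994). Ridgelets were introduced to bring it to bear on the functions that networks represent (Candès, 1999, 2003; Donoho, 2001). It works on versions of Barron's class that are defined by summability of coefficients (Schneider, Ullrich and Vybíral, 2025). The question is whether any basis does for the original class what networks do.

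The separations known to us compare networks with linear methods (Hayakawa and Suzuki, 2020; see also Voigtlaender, 2022), or with particular wavelet and curvelet systems on other classes (Imaizumi and Fukumizu, 2022). The standard lower bounds that hold for all bases come from embedded hypercubes (Kashin, 1985; Donoho, 1993), so they reflect only the size of the class. Here they cannot exceed the rate $n^{-1/2-1/d}$, which sinusoidal networks attain (Siegel and Xu, 2022). The corresponding minimax exponent for the risk is $(d+2)/(2d+2)$; see Yang and Barron (1999) and Ma and Yang (2026).

We find the exact exponents of the best basis on a domain with smooth boundary (Theorem 1). The basis may depend on the input distribution and on $n$ or $N$.

| Dimension | $n$-term error | Ideal risk |
|---|---|---|
| $2\le d\le4$ | $n^{-(d+2)/(2d)}$ | $N^{-(d+2)/(2d+2)}$ |
| $4\le d\le7$ | $n^{-(d+5)/(4d-4)}$ | $N^{-(d+5)/(3d+3)}$ |
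| $d\ge7$ | $n^{-3/(d-1)}$ | $N^{-6/(d+5)}$ |

For large $d$, adaptivity only triples the linear exponent. Even single network nodes cannot be approximated uniformly at a dimension-free rate in one basis.

The obstruction is the curvature of the boundary. A stable transform must contain functions with substantial energy just inside the boundary and none outside. A function whose spectrum has small measure cannot tell the two sides of a curved surface apart. Hence the coefficients of a typical plane wave must be spread out. The argument is related in spirit to the counting of Landau (1967) and to the role of curvature in Fefferman (1971). It does not conflict with ridgelet results for smoothly localized functions.

On the cube the faces are flat, and the curse moves from the exponent to the constant. The best basis has error of order $C_f/\log n$ until $n$ is exponential in $d$, and free-knot tensor splines and sums of trees do no better (Theorem 2). For the least favorable input distribution the exponent is $1/d$ (Theorem 3). Theorem 4 converts these statements into risk bounds. So the anticipation of the 1994 paper fails if adjustment means selecting terms or moving knots.

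## 2. Technical Summary

Let $\mu$ be a probability measure on $[-1,1]^d$, let $\|\cdot\|$ be the norm of $L_2(\mu)$, and write $u_\omega(x)=e^{i\omega^Tx}$. The class $\Gamma_C$ consists of the real functions

$$f=f(0)+\int(u_\omega-1)\,\tilde F(d\omega),\qquad \int|\omega|_1\,|\tilde F|(d\omega)\le C,\quad |f(0)|\le C .$$

They are bounded by $2C$ on the cube and are $C$-Lipschitz in the maximum norm.

A *stable transform* with constant $\kappa\ge1$ is a linear map $\theta$ from $L_2(\mu)$ to real sequences such that

$$\kappa^{-1}\|f\|^2\le\sum_j\theta_j(f)^2\le\|f\|^2 . \tag{1}$$

After rescaling, every frame gives such a transform. So does any bounded linear extension of $f$ to $\mathbf R^d$ followed by a frame there. If $\theta$ is onto $\ell_2$, it is the coefficient map of a Riesz basis $(\psi_j)$, which we call a *$\kappa$-basis*. Orthonormal bases are the case $\kappa=1$. We extend $\theta$ linearly to complex functions.

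For a basis, let $e_n(f)$ be the distance from $f$ to the set of all linear combinations of any $n$ of the $\psi_j$. For any stable transform, the *ideal risk* at noise level $\tau$ is

$$I(f,\tau)=\sum_j\min\{|\theta_j(f)|^2,\tau^2\}.$$

With $N$ observations and noise variance $\sigma^2$, the relevant level is $\tau=\sigma/\sqrt N$. We use the elementary relations

$$I(f,\tau)\le e_n(f)^2+n\tau^2, \tag{2}$$

$$I(\lambda f,\tau)=\lambda^2I(f,\tau/\lambda)\le\max\{1,\lambda^2\}\,I(f,\tau)\qquad(\lambda>0). \tag{3}$$

By (2), the ideal risk is a lower bound for the index of resolvability of any subset selection rule that charges at least $\tau^2$ per term.

### DOMAINS WITH SMOOTH BOUNDARY

In this part $d\ge2$, and $\Omega\subset[-1,1]^d$ is a nonempty open set with $C^\infty$ boundary. The measure $\mu$ is carried by $\Omega$ and has a density bounded above and away from zero there. Positive constants $c$ and $K$ may depend on $d$, $\Omega$, $\mu$ and $\kappa$, and on nothing else.

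**Lemma 1** *There is a $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, let $R\ge1/\delta$, and let $m$ be an integer with $1\le m\le\delta^{(d+1)/2}R^d$. Then every stable transform with constant $\kappa$ satisfies*

$$\sup_{f\in\Gamma_1}I\left(f,\frac{\delta^{(d+1)/4}}{mR}\right)\ge\frac{c\,\delta}{mR^2}.$$

The functions behind this bound are sums of $m$ plane waves with frequencies of order $R$. The right side is their energy in a boundary layer of thickness $\delta$. The next lemma gives a transform with matching behavior.

**Lemma 2** *There is a stable transform whose coefficients fall into blocks, indexed by powers of two $R$ and $\delta$ with $1/R\le\delta\le1$, such that for $f\in\Gamma_1$ and $0<\tau\le1$ a block contributes at most $K\min\{\sqrt{UV},V,W\}$ to $I(f,\tau)$. Here*

$$U=\tau^2\delta R^d,\qquad V=\tau R^{-1}\delta^{(3-d)/4},\qquad W=\delta R^{-2}.$$

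*Moreover, outside a set of at most $K\tau^{-K}$ indices that does not depend on $f$, the squared coefficients sum to at most $K\tau^2$.*

The lemmas are proved in Section 3. Let $r$ be the exponent in the abstract, and put

$$\alpha=\frac r{2-2r}=\min\left\{\frac{d+2}{2d},\ \frac{d+5}{4d-4},\ \frac3{d-1}\right\}.$$

**Theorem 1** *For $0<\tau\le C$, every stable transform with constant $\kappa$ satisfies*

$$\sup_{f\in\Gamma_C}I(f,\tau)\ge c\,C^2(\tau/C)^{2r}. \tag{4}$$

*For $n\ge1$, every $\kappa$-basis satisfies*

$$\sup_{f\in\Gamma_C}e_n(f)\ge c\,C\,n^{-\alpha}. \tag{5}$$

*Conversely, there is a $\kappa_0$ such that for each $\tau$, and for each $n$, some $\kappa_0$-basis satisfies the corresponding reverse inequality with $K$ in place of $c$. When $d$ is 4 or 7, the reverse inequalities carry an additional power of $\log(2C/\tau)$ or $\log(2n)$.*

To prove the theorem we may take $C=1$. For large $R$, apply Lemma 1 in the three ways shown below, where constant factors are omitted.

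| $\delta$ | $m$ | $\tau$ | Lower bound |
|---|---|---|---|
| $\delta_0$ | $R^d$ | $R^{-(d+1)}$ | $R^{-(d+2)}=\tau^{(d+2)/(d+1)}$ |
| $1/R$ | $R^{(d-1)/2}$ | $R^{-3(d+1)/4}$ | $R^{-(d+5)/2}=\tau^{2(d+5)/(3d+3)}$ |
| $1/R$ | $1$ | $R^{-(d+5)/4}$ | $R^{-3}=\tau^{12/(d+5)}$ |

Since $I$ increases with $\tau$, this gives (4). Choosing $\tau$ so that $n\tau^2$ is half the right side of (4), and using (2), gives (5).

For the converse, sum the bounds of Lemma 2, first over $R\ge1/\delta$ with $\delta$ fixed. The quantity $\sqrt{UV}$ increases geometrically with $R$, while $V$ and $W$ decrease geometrically. Also $U=V$ at $R=\tau^{-1/(d+1)}\delta^{-1/4}$. The sum is therefore at most $K\min\{G_1,G_2,G_3\}$, where

$$G_1=\tau^{(d+2)/(d+1)}\delta^{(4-d)/4},\qquad G_2=\tau\,\delta^{(7-d)/4},\qquad G_3=\delta^3 .$$

Now sum over $\delta$.

- For $d\le3$, use $G_1$.
- For $d=5,6$, use $G_1$ above $\delta=\tau^{4/(3d+3)}$ and $G_2$ below it.
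- For $d\ge8$, use $G_2$ above $\delta=\tau^{4/(d+5)}$ and $G_3$ below it.

In each case the series are geometric and the total is at most $K\tau^{2r}$. For $d=4$ or $7$, use $G_1$ or $G_2$, respectively, when $\delta\ge\tau$, and $G_3$ otherwise. The total is then at most $K\tau^{2r}\log(2/\tau)$.

It remains to replace the transform $\theta$ by a basis. The class $\Gamma_1$ is totally bounded, so it lies within distance $\tau$ of a finite-dimensional space $E$. Let $\theta'$ equal $\theta$ on $E$, and let it map $E^\perp$ isometrically onto $(\theta E)^\perp$. Then $\theta'$ is onto and satisfies (1) with the same constant. On $\Gamma_1$ it differs from $\theta$ by at most $2\tau$ in $\ell_2$, so $I^{1/2}$ changes by at most $2\tau$. This proves the reverse of (4).

Finally, at most $I(f,\tau)/\tau^2$ coefficients exceed $\tau$ in size, and dropping the others costs squared error at most $\kappa_0I(f,\tau)$. Choosing $\tau$ so that our bound on this count equals $n$ gives the reverse of (5) for large $n$. Small $n$ are covered by $e_n(f)\le2$. This completes the proof.

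**Corollary 1** *Let $d\ge8$ and $\beta>3/(d-1)$, and let $\phi$ be a bounded measurable sigmoid. There is no Riesz basis in which $e_n(\phi(a^Tx+b))=O(n^{-\beta})$ uniformly in $a$ and $b$.*

Indeed, choose $1<p<2$ with $3/(d-1)<1/p-1/2<\beta$. In such a basis the coefficients of all nodes would be bounded in $\ell_p$. By Theorem 1 of Barron (1994), each member of $\Gamma_1$ is an $L_2(\mu)$ limit of networks whose outer weights have uniformly bounded absolute sum. The constant term is itself a limit of nodes. By convexity and Fatou's lemma, the coefficients of $\Gamma_1$ would be bounded in $\ell_p$. That gives $e_n(f)=O(n^{1/2-1/p})$, contrary to (5).

### THE CUBE IN HIGH DIMENSION

Now let $\mu$ be uniform on $[-1,1]^d$. The tensor cosine coefficients of $u_\omega$ have absolute sum at most $\prod_jK\log(2+|\omega_j|)$, so the exponent $1/2$ is available, with a constant that depends on $d$. We show that no basis avoids an exponentially large constant. From here to the end of Section 2, constants are absolute unless stated otherwise.

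Call a sequence of real functions $(v_j)$ a *Bessel system* if $\sum_j|\langle g,v_j\rangle|^2\le\|g\|^2$ for all $g$. The functions representing the functionals $\theta_j$ form one. For a $\kappa$-basis, the functions $\psi_j/\sqrt\kappa$ form another.

**Lemma 3** *For every Bessel system and every integer $1\le m\le d$, there is an $\omega$ with $|\omega|_1\le m$ such that*

$$\sum_j|\langle u_\omega,v_j\rangle|^4\le(0.9)^m.$$

**Theorem 2** *Let $\mu$ be uniform on the cube.*

*(a) If $m=\lceil10\log(8\kappa^2n)\rceil\le d$, then every $\kappa$-basis has $\sup_{\Gamma_C}e_n(f)\ge C/(2m)$.*

*(b) If $\tau\le C$ and $m=\lceil10\log(2\kappa C^2/\tau^2)\rceil\le d$, then every stable transform with constant $\kappa$ has $\sup_{\Gamma_C}I(f,\tau)\ge C^2/(4\kappa m^2)$.*

*(c) In every dimension, the tensor Legendre basis satisfies $e_n(f)\le4C/\log n$ for $n\ge2$, and $I(f,\tau)\le KC^2/\log^2(2C/\tau)$ for $\tau\le C$, for all $f\in\Gamma_C$.*

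*(d) Consider sums of $n$ products $s_1(x_1)\cdots s_d(x_d)$ in which each factor is a piecewise polynomial of degree at most $q$ with at most $q$ knots. The knots and coefficients are unrestricted. There is a $c_q>0$ such that, if $\log(2n)\le c_qd$, some $f\in\Gamma_C$ is at distance at least $c_qC/\log(2n)$ from all these sums.*

Part (d) covers the adaptive regression splines of Friedman (1991), and sums of axis-parallel regression trees with $n$ leaves in all.

For the proof we use the following observation, valid for any $\mu$. Put $v_j=\psi_j/\sqrt\kappa$ and suppose that

$$\sum_{j\in J}|\langle u_\omega,v_j\rangle|^2\le\frac1{2\kappa}\qquad\text{whenever }\#J\le2n. \tag{6}$$

For $g=\sum_{j\in J}c_j\psi_j$ with complex coefficients, Cauchy–Schwarz and (1) give

$$|\langle u_\omega,g\rangle|^2\le\tfrac12\sum|c_j|^2\le\tfrac12\|g\|^2.$$

Hence $\|u_\omega-g\|^2\ge1/2$. It follows that $\cos\omega^Tx$ or $\sin\omega^Tx$ has $e_n\ge1/2$.

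In (a), Lemma 3 bounds the sum in (6) by $(2n(0.9)^m)^{1/2}\le1/(2\kappa)$. Multiplying the sine or cosine by $C/m$ puts it in $\Gamma_C$.

In (b), apply Lemma 3 to the functionals $\theta_j$. The coefficients of $u_\omega$ that exceed $\tau/C$ in modulus have squares summing to at most $(0.9)^mC^2/\tau^2\le1/(2\kappa)$. By (1), the remaining ones have squares summing to at least $1/(2\kappa)$. The real or the imaginary part carries half of this. Multiply that part by $C/m$.

In (c), let $a_k$ be the orthonormal Legendre coefficients of $e^{itx}$ in one variable. The Legendre equation gives $\sum k(k+1)|a_k|^2\le t^2$, so $\sum_{k\ge1}|a_k|\le|t|$. The nonconstant tensor coefficients of $u_\omega$ therefore have absolute sum at most $e^{|\omega|_1}-1$.

Split $f$, up to a constant, at $|\omega|_1=T$. The high-frequency part has norm at most $C/T$. The nonconstant coefficients of the low-frequency part have absolute sum at most $Ce^T/T$. Keeping the constant and the $n-1$ largest of these gives error at most $C/T+Ce^T/(T\sqrt n)$. Take $T=\frac12\log n$. For the ideal risk, use (2) with $n=\lceil2C/\tau\rceil$.

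In (d), divide $[-1,1]$ into $q+1$ equal intervals. For $1\le l\le q+1$, let $Q_l$ be the orthogonal projection onto the functions supported in the $l$th interval and orthogonal there to polynomials of degree at most $q$. Let $Q_0$ project onto the orthogonal complement of all these spaces. The number $p=\|Q_le^{ix}\|^2$ is positive and is the same for all $l\ge1$.

The operators $Q_{l_1}\otimes\cdots\otimes Q_{l_m}$, acting on the first $m$ coordinates, decompose $L_2(\mu)$ orthogonally. Each factor $s_j$ is annihilated by some $Q_{z_j}$ with $z_j\ge1$, because some interval has no knot in its interior. A product thus has components only where $l_j\ne z_j$ for all $j\le m$. These components carry energy $(1-p)^m$ of the function $u=e^{i(x_1+\cdots+x_m)}$.

Consequently $u$ is at squared distance at least $1-2n(1-p)^m$ from every complex combination of $2n$ products. Take $m=\lceil p^{-1}\log4n\rceil$ and finish as in (a). This completes the proof.

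### THE LEAST FAVORABLE INPUT DISTRIBUTION

The network bounds are uniform in $\mu$. Under that requirement, selection of terms gains nothing in the exponent, even when the basis is chosen with knowledge of $\mu$.

**Theorem 3** *For all $d,n,\kappa\ge1$ there is a $\mu$ on $[-1,1]^d$ for which every $\kappa$-basis satisfies*

$$\sup_{f\in\Gamma_C}e_n(f)\ge\frac{cC}{d}\left(\kappa^2n\log^4(2\kappa n)\right)^{-1/d}.$$

For comparison, the indicators of at most $n$ fixed subcubes give error at most $2Cn^{-1/d}$ for every $\mu$.

The proof uses the restricted isometry theorem (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31), in the following form. Given $M\ge2$ orthonormal functions of modulus one, an integer $s\le M$, and $D\ge Ks\log^4M$, there are $D$ points whose empirical measure $\mu$ satisfies $\|\sum c_\omega u_\omega\|^2\le2\sum|c_\omega|^2$ for all sums of at most $s$ terms.

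Take $s=\lceil16\kappa n\rceil$. We may choose $D$ and $M$ so that, in addition,

$$8\kappa D\le M\le K'\kappa^2n\log^4(2\kappa n).$$

Use $M$ frequencies from $\pi\mathbf Z^d$ with $|\omega|_1\le\pi dM^{1/d}$. A basis of $L_2(\mu)$ has at most $D$ elements. Put $v_j=\psi_j/\sqrt\kappa$.

For fixed $j$, duality shows that any $s$ of the numbers $|\langle u_\omega,v_j\rangle|^2$ sum to at most 2. So fewer than $s$ of them exceed $2/s$, and those that do sum to at most 2. Summing over $j$ and averaging over $\omega$, we find a frequency for which the numbers exceeding $2/s$ total at most $2D/M\le1/(4\kappa)$. Any $2n$ of the others total at most $1/(4\kappa)$. Thus (6) holds, and multiplication by $C/(\pi dM^{1/d})$ completes the proof.

### RISK OF SERIES ESTIMATORS

The approximation bounds apply directly to any estimator that retains at most $N$ terms, in any sampling model, even without noise. On a smooth domain with $d\ge8$, such an estimator has maximum risk at least of order $N^{-6/(d-1)}$. The ideal risk gives sharper bounds, which also cover estimators that are not sparse.

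In the *regression model* we observe $N$ independent pairs $(X_i,f(X_i)+\epsilon_i)$, with $X_i\sim\mu$ and independent normal errors of variance $\sigma^2$. In the *white noise model* we observe $f$ plus $\tau$ times white noise on $L_2(\mu)$. The empirical coefficients $y_j$ are then normal with means $\theta_j(f)$. For a $\kappa$-basis their variances lie between $\tau^2/\kappa$ and $\tau^2$. In both models $\tau=\sigma/\sqrt N$, and the risk is $E\|\hat f-f\|^2$.

**Theorem 4** *Fix a $\kappa$-basis and put $I_N=\sup_{\Gamma_C}I(f,\tau)$.*

*(a) Suppose a class contains $\Gamma_C$, and contains $g$ whenever it contains some $f$ with $|\theta_j(g)|\le|\theta_j(f)|$ for all $j$. Then its minimax risk in the regression model is at least $cI_N/\kappa$.*

*(b) In the white noise model, every estimator $\sum_j\eta_j(y_j)\psi_j$, with arbitrary measurable functions $\eta_j$, has maximum risk over $\Gamma_C$ at least $cI_N/\kappa$.*

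*(c) In the white noise model, let the basis be orthonormal. Suppose that changing the signs of any of the $y_j$ changes the signs of the same estimated coefficients and has no other effect. Then the maximum risk over $\Gamma_C$ is at least $cI_N/\log(2+C/\tau)$.*

*(d) In the white noise model on a smooth domain, with $\tau\le C$, soft thresholding in the basis constructed for Theorem 1 attains the upper bound of that theorem within a factor $O(\log(2C/\tau))$. The constant here depends on $d$, $\Omega$ and $\mu$.*

Part (a) says that the network rate cannot be recovered by embedding $\Gamma_C$ in a Besov body, or in any other class defined by the sizes of coefficients in a basis. Part (c) includes block thresholding, and Bayes and penalized estimators whose priors or penalties depend only on the sizes of the coefficients.

For (a), fix $f\in\Gamma_C$. The class contains all functions with coefficients $\pm\min\{|\theta_j(f)|,\tau/\sqrt\kappa\}$. Since $\|\psi_j\|^2\le\kappa$, changing one sign changes the law of the data by Kullback–Leibler divergence at most 2. By (1), the loss dominates the squared error of the coefficients. Assouad's lemma (Tsybakov, 2009), applied to finite sets of indices, gives the bound.

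For (b), let the target be $\lambda f$, where $\lambda$ has density $\cos^2(\pi\lambda/2)$ on $[-1,1]$. By the van Trees inequality (Tsybakov, 2009), any function of $y_j$ estimates $\lambda\theta_j(f)$ with mean squared error at least $(\kappa/\tau^2+\pi^2/\theta_j(f)^2)^{-1}$. Sum over $j$.

For (c), the risk at $f$ is unchanged when the signs of its coefficients are changed. It is therefore at least the Bayes risk for independent random signs, which is at least $c\sum_j\theta_j(f)^2\,1\{|\theta_j(f)|\le\tau\}$. Apply this to $2^{-i}f$ for $0\le i\le\lceil\log_2(2+2C/\tau)\rceil$ and add the results. Each index $j$ contributes at least $\frac14\min\{\theta_j(f)^2,\tau^2\}$ to one of the sums.

For (d), threshold the $M$ coefficients singled out in Lemma 2 and set the others to zero. For a normal variable with mean $\theta$ and variance $s^2$, soft thresholding at $s\sqrt{2\log M}$ has risk at most $(2\log M+1)(s^2/M+\min\{\theta^2,s^2\})$ (Donoho and Johnstone, 1994). Sum these bounds and use (1). This completes the proof.

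## 3. Proofs of Lemmas

We write $\hat v(\xi)=\int v(x)e^{-i\xi^Tx}dx$. Norms with a subscript are taken with respect to Lebesgue measure.

**Proof of Lemma 1.** We first construct a real weight $w$ with $|w|\le K$, and a set $S$ of volume at least $c\delta$, with these properties:

1. $w\ge0$ at all points within distance $\delta$ of $\Omega$.
2. $w\ge1$ on $S$, and the ball of radius $\delta$ about each point of $S$ lies in $\Omega$.
3. $|\hat w(\xi)|\le K\delta^{(d+1)/2}$ for all $\xi$.

At a boundary point farthest from the origin, all principal curvatures are nonzero. In suitable orthogonal coordinates $x=(y,x_d)$ centered at this point, $\Omega$ is locally $\{x_d<\gamma(y)\}$, where $\nabla\gamma(0)=0$ and the Hessian of $\gamma$ is nonsingular. The function $z=\gamma(y)-x_d$ is 2-Lipschitz near the point.

Let $\chi(y)\ge0$ be smooth, of small support, and equal to one near zero. Choose $\zeta\in C_c^\infty(\mathbf R)$ that is nonnegative on $[-2,\infty)$, equals one on $[3,4]$, and has vanishing moments of all orders less than $d$. The moments can be cancelled by a correction supported in $(-4,-3)$. Set

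$$w(x)=\chi(y)\,\zeta(z/\delta),\qquad S=\{\chi(y)=1,\ 3\delta\le z\le4\delta\}.$$

Properties 1 and 2 hold when $\delta$ is small. Integrating first in $x_d$ gives

$$|\hat w(\xi',\xi_d)|=\delta\,|\hat\zeta(-\delta\xi_d)|\left|\int\chi(y)e^{-i(\xi'^Ty+\xi_d\gamma(y))}dy\right|.$$

The last integral is the Fourier transform of a smooth, compactly supported measure on a hypersurface of nonvanishing Gaussian curvature. Its modulus is therefore at most $K|\xi|^{-(d-1)/2}$ (Stein, 1993, Chapter VIII, Theorem 1). The moment conditions give $|\hat\zeta(s)|\le K|s|^{(d-1)/2}$. This proves property 3.

Next we treat a single plane wave. Write $\theta_j(f)=\int fv_j\,dx$, where $v_j$ is real, vanishes outside $\Omega$, and has $\|v_j\|_2\le K$. Then $|\theta_j(u_\omega)|=|\hat v_j(\omega)|$.

Fix a smooth probability density $\rho$ supported in the unit ball, and let $\rho_R(x)=R^d\rho(Rx)$. Let $\omega$ be random with density proportional to $|\hat\rho(\omega/R)|^2$. The normalizing constant is a fixed multiple of $R^d$, and $E|\omega|_1^2\le KR^2$. Put $t=\delta^{(d+1)/4}$. We claim that

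$$E\sum_j\min\{|\hat v_j(\omega)|^2,t^2\}\ge c\delta. \tag{7}$$

Let $b_j=v_j*\rho_R$. For $x\in S$, the function $\rho_R(x-\cdot)$ is supported in $\Omega$ and has coefficients $b_j(x)$. So (1) gives

$$\sum_j\int_S|b_j|^2dx\ge c\,\delta R^d. \tag{8}$$

Write $b_j=g_j+h_j$, where $\hat g_j$ is the restriction of $\hat b_j$ to the set $\{|\hat v_j|>t\}$. Cauchy–Schwarz and Plancherel's theorem give

$$\|\hat g_j\|_1^2\le KR^d\,P\{|\hat v_j(\omega)|>t\},\qquad \|h_j\|_2^2\le KR^d\,E\big[|\hat v_j(\omega)|^2\,1\{|\hat v_j(\omega)|\le t\}\big].$$

Where $w$ is negative, $b_j$ vanishes, so $g_j=-h_j$ there. Consequently

$$\int_S|g_j|^2\le\int w|g_j|^2+K\|h_j\|_2^2\le K\|\hat w\|_\infty\|\hat g_j\|_1^2+K\|h_j\|_2^2 .$$

Since $\|\hat w\|_\infty\le Kt^2$ and $|b_j|^2\le2|g_j|^2+2|h_j|^2$, we obtain

$$\int_S|b_j|^2\le KR^d\,E\min\{|\hat v_j(\omega)|^2,t^2\}.$$

Summing over $j$ and comparing with (8) proves (7).

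To pass to $m$ waves, we use the following inequality for independent, identically distributed, symmetric variables $Z_i$:

$$E\min\Big\{\Big(\sum_{i=1}^mZ_i\Big)^2,t^2\Big\}\ge c\min\{m\nu,t^2\},\qquad \nu=E\min\{Z_1^2,t^2\}. \tag{9}$$

To see this, condition on the $|Z_i|$. By the Paley–Zygmund inequality, $(\sum Z_i)^2\ge\frac12\sum Z_i^2$ with conditional probability at least $1/12$. Put $T=\sum\min\{Z_i^2/t^2,1\}$. The left side of (9) is then at least $(t^2/24)E\min\{T,1\}$. Also

$$E\min\{T,1\}\ge1-Ee^{-T}\ge1-e^{-m\nu/(2t^2)},$$

which gives (9).

Now let $F=\sum_{i=1}^m\cos(\omega_i^Tx+\vartheta_i)$, where the $\omega_i$ are independent copies of $\omega$ and the phases $\vartheta_i$ are independent and uniform. Each $\theta_j(F)$ is a sum as in (9), with

$$\tfrac12E\min\{|\hat v_j(\omega)|^2,t^2\}\le\nu_j\le E|\hat v_j(\omega)|^2\le KR^{-d}.$$

The hypothesis on $m$ gives $m\nu_j\le Kt^2$. Hence (7) and (9) yield $E\,I(F,t)\ge cm\delta$.

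With $\Lambda=\sum_i(1+|\omega_i|_1)$, we have $F/\Lambda\in\Gamma_1$ and $E\Lambda^2\le K(mR)^2$. By (3),

$$I(F,t)\le\max\{(mR)^2,\Lambda^2\}\,\sup_{f\in\Gamma_1}I\big(f,t/(mR)\big).$$

Taking expectations completes the proof of Lemma 1.

**Proof of Lemma 2.** We separate frequencies by convolutions that look only into the domain, following the idea of Rychkov (1999). We then expand each frequency band in Fourier series on thin boxes parallel to the boundary.

Because the boundary is smooth, there are an $\varepsilon>0$ and finitely many functions $\chi\in C_c^\infty(\mathbf R^d)$, summing to one on $\bar\Omega$, with the following property. To each $\chi$ belongs a unit vector $v$ such that the open ball $B(x+tv,t/2)$ lies in $\Omega$ whenever $0<t\le\varepsilon$ and $x\in\bar\Omega$ is within $\varepsilon$ of the support of $\chi$. We treat one $\chi$ and put $g=\chi f1_\Omega$. The final transform collects the coefficients for all $\chi$.

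Let $\rho$ be a smooth probability density supported in $B(v,1/4)$. Let $R$ run through the powers of two starting from some $R_0\ge10/\varepsilon$, and define

$$A_Rg(x)=\int g(x+y/R)\rho(y)\,dy,\qquad D_R=A_R-A_{R/2},$$

with the convention $A_{R_0/2}=0$. Put $q(a)=3a^2-2a^3$ and

$$Q(a,b)=\frac{q(a)-q(b)}{a-b}=3(a+b)-2(a^2+ab+b^2).$$

Let $Q_R=Q(A_R,A_{R/2})$. The series $\sum_RQ_RD_R$ telescopes to the identity on $L_2(\mathbf R^d)$.

Since $Q(0,0)=Q(1,1)=0$, the Fourier multipliers of both $D_R$ and $Q_R$ are bounded by

$$K\,\frac{1+|\xi|}R\Big(1+\frac{|\xi|}R\Big)^{-d-1}. \tag{10}$$

Their squares therefore have bounded sums over $R$. Moreover $Q_R^*g$ vanishes outside $\Omega$, because each of its terms translates $g$ by vectors in a ball $B(tv,t/4)$ with $0<t\le4/R$. Thus

$$\|g\|_2^2=\sum_R\int_\Omega(D_Rg)(Q_R^*g)\le K\|g\|_2\Big(\sum_R\int_\Omega|D_Rg|^2\Big)^{1/2}.$$

It follows that

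$$c\|g\|_2^2\le\sum_R\int_\Omega|D_Rg|^2\le\sum_R\|D_Rg\|_2^2\le K\|g\|_2^2 . \tag{11}$$

For each $R$, and each power of two $\delta$ in $[1/R,1]$, choose at most $K\delta^{-(d-1)/2}$ rectangular boxes $P$. Each has one side of order $\delta$ and $d-1$ sides of order $\sqrt\delta$. For fixed $R$ we require that the boxes have bounded overlap, that they lie within $1/(4R)$ of $\Omega$, and that their concentric halves cover $\Omega$.

To obtain such boxes, call the signed distance to the boundary the depth. It is smooth near the boundary. On a box with side $c\delta$ in the normal direction and sides $c\sqrt\delta$ in the tangential directions, it varies by less than $\delta/4$. Center such boxes above a $c'\sqrt\delta$-net of the boundary, at a bounded number of depths. This covers the layer of depths $[\delta,2\delta]$ as required. For $\delta=1/R$, use the layer $[0,2\delta]$ instead. Away from the boundary, cubes of a fixed small size suffice.

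Let $\eta_P$ be an affine copy of a fixed smooth bump, supported in $P$ and equal to one on its concentric half. Let $\theta_{R,P,k}(f)$ be the coefficients of $\eta_PD_Rg$ in the orthonormal Fourier basis $|P|^{-1/2}u_k$ of the box. By Parseval's identity and (11), their squared moduli, summed also over $\chi$, are comparable to $\|f\|^2$. Taking real and imaginary parts and rescaling gives a stable transform.

Now let $f\in\Gamma_1$, regarded as a function on all of $\mathbf R^d$. Suppose $x$ is within $1/(4R)$ of $\Omega$. By the choice of $v$, every point of the support of $\chi$ that enters $D_R(\chi f)(x)$ lies in $\Omega$. So $D_Rg=D_R(\chi f)$ on all the boxes. Furthermore

$$\int(1+|\xi|)\,|\widehat{\chi f}(\xi)|\,d\xi\le K, \tag{12}$$

because the same integral for $\chi(u_\omega-1)$ is at most $K|\omega|_1$.

Fix a box, and let $L$ be the matrix that multiplies each of its axes by the corresponding side length. In the coordinates of the box, the frequencies $k$ satisfy $Lk\in2\pi\mathbf Z^d$. The $k$th coefficient of $\eta_Pu_\xi$ has modulus at most

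$$K|P|^{1/2}(1+|L(k-\xi)|)^{-2d-2}.$$

All sides are at least $c/R$, so

$$1+|k|/R\le K(1+|\xi|/R)(1+|L(k-\xi)|).$$

Combining these two estimates with (10) and (12) gives

$$\sum_k(1+|k|/R)^{d+1}|\theta_{R,P,k}(f)|\le K|P|^{1/2}/R. \tag{13}$$

Also $\sum_k(1+|k|/R)^{-d-1}\le K|P|R^d$. Hence, using Cauchy–Schwarz for the first bound, the coefficients of one box satisfy

$$\sum_k|\theta|^{1/2}\le K|P|^{3/4}R^{(d-1)/2},\qquad\sum_k|\theta|\le\frac{K|P|^{1/2}}R,\qquad\sum_k|\theta|^2\le\frac{K|P|}{R^2}.$$

A block has at most $K\delta^{-(d-1)/2}$ boxes, each of volume at most $K\delta^{(d+1)/2}$. The inequality $\min\{|\theta|^2,\tau^2\}\le\tau^{2-p}|\theta|^p$, with $p=\frac12,1,2$, now gives the three bounds $\sqrt{UV}$, $V$ and $W$.

For the last assertion, keep the indices with $R\le1/\tau$ and $|k|\le\tau^{-2}$. Their number is polynomial in $1/\tau$. The blocks with $R>1/\tau$ have total energy at most $K\sum W\le K\tau^2$. The other omitted indices have $|k|/R\ge1/\tau$, so (13) bounds their energy by $K\tau^2$ as well. This completes the proof of Lemma 2.

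**Proof of Lemma 3.** Choose $\beta\in(0,1)$ so that $\sin^2\beta x$ has mean $1/10$ on $[-1,1]$. For $S\subset\{1,\dots,m\}$, let $h_S$ be the normalized product of $\sin\beta x_i$ over $i\in S$ and $\cos\beta x_i$ over the other $i\le m$. The $h_S$ are orthonormal.

Take $\omega=\beta(\epsilon_1,\dots,\epsilon_m,0,\dots,0)$ with independent random signs, and write $\epsilon^S$ for the product of the signs in $S$. Then

$$u_\omega=(0.9)^{m/2}\sum_S(i/3)^{\#S}\epsilon^Sh_S .$$

The inequality of Bonami (1970) states that

$$\Big(E\Big|\sum_Sc_S\epsilon^S\Big|^4\Big)^{1/2}\le\sum_S3^{\#S}|c_S|^2 .$$

It extends from real to complex coefficients by separating real and imaginary parts. Therefore

$$E|\langle u_\omega,v_j\rangle|^4\le(0.81)^m\Big(\sum_S3^{-\#S}\langle h_S,v_j\rangle^2\Big)^2\le(0.81)^m\sum_S9^{-\#S}\langle h_S,v_j\rangle^2,$$

where the second step uses Cauchy–Schwarz and $\|v_j\|\le1$. Sum over $j$ and apply the Bessel property to each $h_S$. The total is at most $(0.81)^m(10/9)^m=(0.9)^m$. Some choice of signs does at least as well as the average, which completes the proof of Lemma 3.

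## Remark

More smoothness does not restore a dimension-free exponent. If the class is defined by a Fourier moment of order $s$, the proof of Lemma 1, with $m=1$ and amplitude $R^{-s}$, gives $\sup e_n(f)\ge c\,n^{-(2s+1)/(d-1)}$.

Some points remain open. The lower bounds of Theorem 1 cover orthonormal bases, but we have matched them only with Riesz bases, and a logarithmic gap remains when $d$ is 4 or 7.

Redundant dictionaries with jointly optimized coefficients are not excluded, and cannot be, since networks are of this kind. The sinusoids of a larger box, restricted to $\Omega$, show the distinction. Every $f\in\Gamma_C$ has an expansion in them with absolute sum $O(C)$, namely the Fourier series of $f$ times a smooth cutoff. By (4), when $d\ge8$ no bounded linear rule from $L_2(\mu)$ to $\ell_2$ produces such expansions. The coefficients themselves, and not only the choice of which ones to keep, must depend nonlinearly on the target.
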